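# Time Series Generation beyond the Follow-up Window: A Sharp Exchange Rate between Subjects and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal studies follow many subjects for a short time, while aging and disease unfold over a long time. This paper determines how many long trajectories can be generated from $n$ records of length $T$. The records follow an unknown Markov chain on a general state space with at most $k$ regimes, meaning that among any $k+1$ states two have overlapping transition laws. A finite staging of the states is observed, and transition laws overlap within each stage. We assume no model class, smoothness, stationarity, mixing or coverage of future states. When $T$ is at least polylogarithmic in $n$, we splice the records into $N$ trajectories of length $H$ whose joint law, outside short gaps, is within $C(N/n)(H/T)^k$ of the truth in total variation. For $k\ge2$, no procedure has vanishing worst-case error unless this quantity vanishes. The generation horizon is therefore $Tn^{1/k}$ in every dimension. For Hölder transition densities we also obtain the minimax rate of generation without gaps, whose horizon is strictly shorter.

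## 1 Introduction

An imaging cohort records a few years of each participant's life, although the disease under study may take decades to develop. One hopes to learn the dynamics from these short records and then generate the long histories that nobody has observed. The same hope underlies the use of short simulations in molecular dynamics. Its limit is set by rare states: a stage of disease that is common after thirty years may be almost absent from a three-year study.

Conditional generators (Zhou et al., 2023) have recently been extended to time series (Li, Wu and Feng, 2024; Llorens-Terrazas and Meitz, 2026; Wieck-Sosa and Shalizi, 2026). Our starting point is the work of Li, Wu and Feng, who study iterative and $s$-step generation of brain images from a Markov panel. For a panel of fixed length, their Theorem 7 assumes $\int p_{X_{T+s}}^2/p_{X_{T-1}}<\infty$, and this integral enters their constant. The path bounds of Xu (2026) also use a coverage condition. Such conditions assume that the future is represented in the data, and so they cannot tell us for how long this remains true.

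Several results dispense with mixing. Sart (2014) estimates a transition density along the observed path, and Han, Jana and Wu (2021) find the optimal one-step prediction risk for stationary finite chains. Tu, Frostig and Soltanolkotabi (2022) allow a test horizon longer than the records, for linear dynamics. For chains with $k$ states, Li, Wang and Yang (2021) show that quadrupling the horizon increases reaching probabilities by at most $\exp\{O(k\log k)\}$. Iterating their bound gives an exponent of order $k\log k$, on finite state spaces.

Joining short trajectories is an established idea. Parallel trajectory splicing (Perez et al., 2016) and the related method of Agarwal et al. (2019) join segments that have stayed in a prescribed set long enough to approach its quasi-stationary law; see Le Bris et al. (2012) and Aristoff (2018) for the theory. They require suitable sets and decorrelation times. The regenerative bootstrap of Bertail and Clémençon (2006) uses an atom or an estimated transition density. Nüske et al. (2017) remove the bias of Markov state models built from short runs under a finite-rank assumption. To our knowledge, none of this work gives the optimal relation between the number of records and the horizon.

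This paper finds that relation. Suppose that the chain has at most $k$ regimes and that a coarse stage of each state is observed, in the sense of Section 2. From $n$ records of length $T$ we construct $N$ synthetic trajectories of length $H$ such that
$$
\big\|\mathcal L(\text{synthetic cohort})-\mathcal L(N\text{ independent real trajectories})\big\|\le C\,\frac Nn\Big(\frac HT\Big)^k. \tag{1}
$$
The laws are compared at all times outside a gap of polylogarithmic length at each seam. The constant depends on neither the state space nor the number of stages. A lower bound shows that the exchange rate is sharp: **one trajectory of length $H$ costs, in the worst case, of order $(H/T)^k$ records of length $T$.** To see where the exponent comes from, consider $k$ consecutive stages, each lasting about $H$. A record reaches the last stage with probability about $(T/H)^{k-1}$, and then covers only a fraction $T/H$ of its duration.

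There are two obstacles to (1). First, the sequence of stages is not Markov, so joining records that merely share a stage can introduce a constant error at every seam. We construct labels, computable without knowing the dynamics, after which the chain forgets its past up to an exponentially small error. Second, a label needed in the future must occur in the data. We show that the probability of any set grows at most like $t^{k-1}$ beyond the observation window, up to an exponentially small term. This replaces the coverage assumption by a theorem.

Section 2 establishes the existence of the labels and defines the generator. Section 3 states (1), the lower bounds, and the optimal horizons of iterative and $s$-step generation for smooth kernels. Section 4 treats longer lags and partial observation. Proofs are in the appendix.

## 2 Existence and estimation

We observe $n$ independent copies of $(X_0,\dots,X_T)$, called records. Here $(X_t)$ is a time-homogeneous Markov chain on a standard Borel space $\mathcal X$, with unknown kernel $P$ and unknown initial law $\mu$.

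For signed measures, $\|\cdot\|$ is the total variation norm, which equals the $L_1$ norm of a density. For kernels, $\|K\|=\sup_x\|K(x,\cdot)\|$. The *overlap* of two probability measures is the mass of their minimum, $\omega(\alpha,\alpha')=1-\|\alpha-\alpha'\|/2$. Fix $\gamma\in(0,1]$.

**Assumption 1** (at most $k$ regimes). Among any $k+1$ states there are two, $x$ and $x'$, with $\omega(P(x,\cdot),P(x',\cdot))\ge\gamma$.

**Assumption 2** (observed stages). There is a known measurable map $\kappa:\mathcal X\to\{1,\dots,M\}$ such that $\kappa(x)=\kappa(x')$ implies $\omega(P(x,\cdot),P(x',\cdot))\ge\gamma$.

Both assumptions pass to every power of $P$. The second implies the first with $k=M$, but $k$ may be much smaller, and the regimes need not be known. For $k=1$, Assumption 1 is Dobrushin's mixing condition. For $k\ge2$ the chain may be reducible, periodic or arbitrarily slow.

**Example 1.** (a) Let $X_{t+1}=g(X_t)+\eta_t$ with standard Gaussian noise in $\mathbb R^p$. If $g$ maps each stage into a set of diameter at most $2$, Assumption 2 holds with $\gamma=0.3$ for every $p$. The function $g$ need not be continuous.

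(b) Suppose the transition densities with respect to some probability measure are bounded by $\Lambda$. Then Assumption 1 holds with $k=\lfloor\Lambda\rfloor$ and $\gamma=(k+1-\Lambda)/\binom{k+1}2$. To see this, integrate $\sum_i\pi_i-\max_i\pi_i\le\sum_{i<j}\min(\pi_i,\pi_j)$ for $k+1$ such densities.

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $(k,\gamma)$. Fix a sufficiently large integer $A=A(k,\gamma)$ and put
$$
\ell=\lceil A\log(nT)\rceil,\quad L=AM\ell,\quad q=k!,\quad t_j=L^{1+j(k+5)},\quad m=qL^3t_k,\quad D=Lm.
$$
Then $D\le L^{(k+3)^2}$, which is polynomial in $M\log(nT)$.

We assign a random *label* to a block $(X_0,\dots,X_m)$ as follows. Write $Y_s=X_{qs}$. Draw $j$ uniformly from $\{0,\dots,k\}$, and set $t=t_j$, $u=L^2t$ and $a=\kappa(Y_t)$. The label is $(a,j)$ if each of the $\ell$ windows
$$
(Y_{ru+t},Y_{ru+2t},\dots,Y_{ru+Lt}),\qquad r=1,\dots,\ell, \tag{2}
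$$
contains a state of stage $a$. Otherwise the label is blank. Let $\mathcal I$ be the set of $(k+1)M$ nonblank labels, and define
$$
K_i(x,dz)=\mathbb P_x(\text{label}=i,\ X_m\in dz),\qquad K_i1(x)=K_i(x,\mathcal X).
$$

**Theorem 1** (observable regeneration). *Under Assumptions 1 and 2, there are probability measures $\nu_i$, $i\in\mathcal I$, such that*

1. $\sum_iK_i1(x)\ge1/(2k+2)$ *for every $x$;*
2. $\|K_i(x,\cdot)-K_i1(x)\nu_i\|\le2e^{-\gamma^2\ell/8}$ *for every $x$ and $i$;*
3. $\sum_i\sup_xK_i1(x)\le1+k/\gamma$.

Thus nonblank labels occur often, and after label $i$ the chain essentially restarts from $\nu_i$. We never need to estimate $\nu_i$, because another record showing the same label supplies a draw from it.

Now we define the generator. Assume $T\ge64D$ and $H>T$. Choose integer cut points $v_1<\dots<v_J<H\le v_{J+1}$ with
$$
T/4\le v_1\le T-D,\qquad T/4\le v_{j+1}-v_j\le T/2.
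$$
The generated times are
$$
V=\{0,\dots,H\}\setminus\bigcup_{j=1}^J(v_j,v_j+D].
$$
Since $J\le4H/T$, at most $4DH/T$ times are omitted. The cut points can be chosen so that $V$ contains any prescribed set of visits spaced more than $D$ apart.

Let $B=\lfloor T/(8m)\rfloor$, and let $\bar v_j$ be the least multiple of $m$ that is at least $v_j$. To generate one trajectory, take an unused record and begin copying it at time $0$. For $j=1,\dots,J$, perform two steps, with fresh randomization for every label.

1. From synthetic time $\bar v_j$, label up to $\ell$ consecutive blocks of the current record. Stop at the first nonblank label $i$, and let $\tau_j$ be the synthetic time at which its block ends.
2. Take unused records one at a time. Label the first $2B$ blocks of each in order, and discard the record if $i$ does not appear. When $i$ appears, identify the end of that block with synthetic time $\tau_j$ and continue copying from this record.

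Output the states at times in $V$. Repeating this $N$ times gives $\widehat X^{(1)}_V,\dots,\widehat X^{(N)}_V$. If a step cannot be completed, the output is arbitrary. We call this *spliced generation*. Since $\tau_j\le v_j+D$ and $2Bm+T/2+D\le T$, no record is read beyond its end.

## 3 Convergence analysis for lag-1 time series

### 3.1 General bounds for spliced generation

Let $\mathbb P_V$ denote the true law of $(X_t)_{t\in V}$.

**Theorem 2** (spliced generation). *Suppose Assumptions 1 and 2 hold and $T\ge64D$. For every initial law, every $H>T$, every $N\ge1$ and every choice of cut points,*
$$
\big\|\mathcal L(\widehat X^{(1)}_V,\dots,\widehat X^{(N)}_V)-\mathbb P_V^{\otimes N}\big\|\le C\,\frac Nn\Big(\frac HT\Big)^k. \tag{3}
$$

**Remark 1.** The law in (3) includes the randomness of the records. This is the criterion of Le Cam deficiency and of sample amplification (Axelrod et al., 2020). Up to the error (3), any analysis of the synthetic cohort behaves as it would on $N$ real subjects observed at the times $V$. In particular, the mean of a bounded function of $X_V$ can be estimated with error $O_{\mathbb P}\big(\sqrt{(H/T)^k/n}\big)$.

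**Remark 2.** The same generator adapts to easier chains. If Assumption 1 holds with some $k'<k$, the exponent in (3) becomes $k'$. If $\mu$ is stationary, it becomes $1$. This is because the exponent enters the proof only through the following proposition.

**Proposition 1** (coverage). *Under Assumption 1, for every $\mu$, every measurable $f:\mathcal X\to[0,1]$ and all integers $t\ge B\ge1$,*
$$
\mu P^tf\le C\Big(\frac tB\Big)^{k-1}\Big(\frac1B\sum_{u<B}\mu P^uf+e^{-cB}\Big).
$$

The additive term is necessary. Consider the chain that starts at $0$ and, with equal probabilities, moves up by one or returns to $0$. It has $k=1$ and first reaches state $B$ at time $B$ with probability $2^{-B}$.

Theorem 1 rests on a second consequence of Assumption 1. Even without mixing, the law of the chain changes slowly once periodicity is removed.

**Proposition 2.** *Under Assumption 1, the kernel $R=P^{k!}$ satisfies $\|R^{u+1}-R^u\|\le C_1/u$ for all $u\ge1$, where $C_1=C_1(k,\gamma)$.*

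### 3.2 Lower bounds

A *procedure* is any randomized map from the records to the requested output.

**Theorem 3.** *Let $M\ge k\ge2$, $T\ge64D$ and $H\ge16T$, and put $\Delta=\min\{1,(N/n)(H/T)^k\}$. For every choice of cut points and every procedure, there is a chain on $k$ states for which the left side of (3) is at least*
$$
c\,\Delta^{1+16T/H}.
$$

A chain on $k$ states satisfies both assumptions with $\gamma=1$. Hence the worst-case error can tend to zero if and only if $N(H/T)^k/n\to0$. Its exact order is $\Delta$ whenever $H/T\ge\log(1/\Delta)$. Taking $N=1$ gives the horizon $Tn^{1/k}$.

Neither the gaps nor the staging can be dropped from Theorem 2.

**Proposition 3.** *Fix any $n$, $T$ and $H>T$, and let $N=1$. In each case below there is a finite state space on which every procedure has worst-case error at least $0.9$.*

1. *Both assumptions hold with $k=M=1$ and $\gamma=1/3$, but the whole path $(X_0,\dots,X_H)$ is requested.*
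2. *Assumption 1 holds with $k=2$ and $\gamma=1$, no staging is given, and $|V|>T+1$.*

**Remark 3.** We have not optimized $D$. The condition $T\ge64D$ is far from being met by imaging records with fewer than ten visits. Assumption 1 also excludes a continuum of permanent subject traits. Our results describe a statistical limit, and we make no empirical claim about such data.

### 3.3 Analysis of Hölder spaces

Generation without gaps requires a model. We now use the loss of Li, Wu and Feng (2024). A learned generator receives the state $X_T$ of a new subject and produces the next $S$ states. Its risk is
$$
\mathbb E\big\|\mathcal L(X_T,\widehat X_{T+1},\dots,\widehat X_{T+S}\mid\text{records})-\mathcal L(X_T,\dots,X_{T+S})\big\|^2. \tag{4}
$$

Let $\mathcal G=\{\pi_i\}$ be a finite family of transition densities with respect to a common measure. Write $h_{ij}(x)=\|\sqrt{\pi_i(\cdot|x)}-\sqrt{\pi_j(\cdot|x)}\|_2$. Given $\varepsilon>0$, solve
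$$
\hat\imath\in\arg\min_i\max_j\sum_{(x,y)}\psi_{ji}(x,y),\qquad
\psi_{ji}=\frac{\sqrt{\pi_j}-\sqrt{\pi_i}}{\sqrt{\pi_j}+\sqrt{\pi_i}}\,\mathbf 1\{h_{ij}(x)>20\varepsilon\}. \tag{5}
$$
The sum is over observed transitions, and $0/0=0$. Iterative generation runs the chain with density $\pi_{\hat\imath}$. The discriminator in (5) is that of Baraud and Birgé (2018). Restricting it to the region of disagreement is an idea of Amortila, Cao and Krishnamurthy (2024).

**Proposition 4** (iterative generation). *Suppose $P$ satisfies Assumption 1 and has density $\pi$. Suppose some $\pi_*\in\mathcal G$ satisfies $\sup_x\|\sqrt{\pi(\cdot|x)}-\sqrt{\pi_*(\cdot|x)}\|_2\le\varepsilon$. For $S\ge T\ge2$, the risk (4) of iterative generation is at most*
$$
\underbrace{C(S/T)^k\big(n^{-1}\log|\mathcal G|+e^{-cT}\big)}_{\text{statistical error}}+\underbrace{CS\varepsilon^2}_{\text{approximation error}}.
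$$

Fix $k\ge2$, $\gamma\le1/4$ and $\beta>0$. Let $\mathcal F$ consist of the kernels on $[0,1]^p$ that satisfy Assumption 1 and whose root density lies in a fixed, sufficiently large $\beta$-Hölder ball on $[0,1]^{2p}$. A fixed fine grid is then a staging for every kernel in $\mathcal F$.

Let $\mathcal R_{\rm joint}$ be the minimax value of (4) over all generators, with the supremum over $P\in\mathcal F$ and all $\mu$. Let $\mathcal R_{\rm pair}$ be its analogue for $s$-step generation, where only $(X_T,X_{T+S})$ is compared. In the next two results, constants may also depend on $\mathcal F$.

**Theorem 4.** *If $S\ge T\ge C\log(2n)$, then*
$$
\mathcal R_{\rm joint}\asymp\min\left\{1,\ S\left(\frac{(S/T)^{k-1}}{nT}\right)^{\beta/(\beta+p)}\right\},
$$
*and iterative generation attains this rate.*

**Corollary 1.** *Along any sequence with $S\ge T\ge\max\{64D,C\log(2n)\}$,*
$$
\mathcal R_{\rm pair}\to0\iff S=o\big(Tn^{1/k}\big),\qquad
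\mathcal R_{\rm joint}\to0\iff S=o\big((Tn^{1/k})^{k\beta/(k\beta+p)}\big).
$$

The dimension shortens the horizon of the complete path, but it does not change the order of the $s$-step horizon. Splicing attains the latter, even when no record contains two observations $S$ steps apart.

## 4 Generalizations to lag-$d$ and partially observed time series

The spliced generator reads stages and copies observations. It does not need to see the whole state.

**Theorem 5.** *Let $(Z_t)$ be a time-homogeneous Markov chain whose $d$-step kernel satisfies Assumptions 1 and 2. Suppose we observe only $O_t=\varphi(Z_t)$, and that $\kappa(Z_t)$ is a known function of $O_t$. Then Theorem 2 holds for $(O_t)$, with $m$ and $D$ replaced by $dm$ and $dD$.*

For a lag-$d$ series, take $O_t=Z_t=(X_{t-d+1},\dots,X_t)$. In general, $(O_t)$ need not be Markov of any order.

## Appendix A. Proofs

We first prove Propositions 1 and 2, then the results on splicing, and then the results of Section 3.3. Three additional lemmas, whose proofs use none of these results, are collected in Section A.10.

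### A.1 Proof of Proposition 1

For $B\le k$ the bound holds by increasing $C$. Otherwise let $b=\lfloor B/(k+1)\rfloor$. By Lemma 2, $\mu P^uf=g(u)+O(e^{-cu})$, where $g(u)=\mu P^u\Pi f$. By the Cayley–Hamilton theorem, $g$ has order $k$ in the sense of Lemma 3. Apply Lemma 3(a) to $g(b+\cdot)$ at time $t-b\ge kb$:
$$
|g(t)|\le C(t/b)^{k-1}\,\frac1b\sum_{u=b}^{(k+1)b-1}\big(\mu P^uf+Ce^{-cu}\big).
$$
The result follows because $B/(2k+2)\le b\le B/(k+1)$. ∎

### A.2 Proof of Proposition 2

Let $Pf=\lambda f$ with $\|f\|_\infty=1$. We first show that $z=\lambda^q$ satisfies
$$
|1-z|\le C(1-|z|). \tag{6}
$$
Fix $x$ and an integer $h\ge1$. Draw independent states from $P^{hj-1}(x,\cdot)$, $1\le j\le k+1$, and apply Assumption 1 to them. By concavity of $\omega$, some pair $P^{hi}(x,\cdot)$, $P^{hj}(x,\cdot)$ with $i<j$ has overlap at least $\gamma'=\gamma/(k+1)^2$. Also,
$$
\mathbb E_x|f(X_t)-\lambda^tf(x)|^2\le1-|\lambda|^{2t}|f(x)|^2.
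$$
Integrating against the common part of the two laws gives
$$
\gamma'|f(x)|^2|\lambda^{hi}-\lambda^{hj}|^2\le4\big(1-|\lambda|^{2h(k+1)}|f(x)|^2\big).
$$
Let $|f(x)|\to1$ along a sequence on which $(i,j)$ is constant. We obtain $|\lambda^{hi}-\lambda^{hj}|^2\le Ch(1-|\lambda|)$.

Since $j-i$ divides $q$, there is $c_0>0$ such that $|1-z^h|\le1/2$ whenever $h(1-|\lambda|)\le c_0$. For these $h$ we have $|\arg z^h|\le\pi/6$, and induction on $h$ gives $h|\arg z|\le\pi/6$. If $1-|\lambda|\le c_0$, it follows that $|\arg z|\le C(1-|\lambda|)$, which implies (6). If $1-|\lambda|>c_0$, then (6) is immediate.

Now let $f$ be any function with $\|f\|_\infty\le1$. By Lemma 2, the sequence $u\mapsto R^u\Pi f(x)$ is bounded by $C$ and has order $k$, with roots satisfying (6). Lemma 3(b) bounds its increments by $C/u$. The remainder $R^u(I-\Pi)$ has norm at most $Ce^{-cu}$. ∎

### A.3 Proof of Theorem 1

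*Part 1.* We claim that some $j\in\{0,\dots,k\}$ satisfies
$$
\|R^s-R^{t_j}\|\le1/L\quad\text{for all }t_j\le s\le L^3t_j. \tag{7}
$$
Otherwise, for each $j$ choose $s_j$ in this range, a state $x_j$, and a real $f_j$ with $|f_j|\le1$ such that $(R^{s_j}-R^{t_j})f_j(x_j)>1/L$. Put
$$
\alpha_i=\delta_{x_i}(R^{s_i-t_i}-I),\qquad\Gamma_{ij}=\alpha_iR^{t_j}f_j.
$$
All entries of $\Gamma$ are at most $2$ in absolute value, and its diagonal entries exceed $1/L$. For $j>i$, Proposition 2 gives $|\Gamma_{ij}|\le C_1L^3t_i/t_j\le C_1L^{-k-2}$. Every permutation other than the identity uses an entry above the diagonal, so
$$
\det\Gamma\ge L^{-k-1}-CL^{-k-2}.
$$
On the other hand, $\Gamma_{ij}=\alpha_iR^L(R^{t_j-L}f_j)$, so Lemma 1(b) gives $|\det\Gamma|\le Ce^{-\gamma^2L}$. This is a contradiction for large $A$, and (7) follows.

Suppose the labeling rule draws this $j$, and write $t=t_j$. Let $\Phi(y,z)$ be the probability that the chain $Y$, started at $z$, avoids stage $\kappa(y)$ at times $0,t,\dots,(L-1)t$. Window $r$ in (2) fails with probability
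$$
\iint R^t(x,dy)\,R^{ru}(y,dz)\,\Phi(y,z). \tag{8}
$$
For $1\le i\le L$, let $E_i$ be the event that the stage of $Y_{it}$ does not recur among $Y_{(i+1)t},\dots,Y_{(i+L)t}$. Its probability is $\iint R^{it}(x,dy)R^t(y,dz)\Phi(y,z)$, which by (7) is within $2/L$ of (8).

On any path at most $M$ of these events occur, since the corresponding states have distinct stages. Averaging over $i$ shows that (8) is at most $(M+2)/L\le3/(A\ell)$. All windows therefore succeed with probability at least $1/2$. The index $j$ is drawn with probability $1/(k+1)$, which proves Part 1.

*Part 2.* Fix any label $i=(a,j)$, whether or not (7) holds for $j$. Let $t=t_j$ and $u=L^2t$, and define
$$
U(y,dz)=\mathbb P_y\big(a\in\{\kappa(Y_t),\kappa(Y_{2t}),\dots,\kappa(Y_{Lt})\},\ Y_u\in dz\big).
$$
Stop at the first of these times with stage $a$. This writes $U(y,\cdot)$ as a mixture, of total weight at most one, of laws $R^{u-s}(y',\cdot)$ with $s\le Lt$ and $\kappa(y')=a$. By Assumption 2 and Proposition 2, any two such laws have overlap at least
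$$
\gamma-\frac{C_1Lt}{2(u-Lt)}\ge\frac\gamma2.
$$
By Lemma 1(a), $U^{\otimes2}$ contracts the supremum norm of alternating functions by the factor $1-\gamma^2/4$. Moreover,
$$
K_i=\frac1{k+1}R^t\,\mathbf 1_{\{\kappa=a\}}\,R^{u-t}\,U^\ell\,R^{m/q-(\ell+1)u}.
$$
Apply $K_i^{\otimes2}$ to $f(z)-f(z')$ with $|f|\le1$. Writing $\eta=e^{-\gamma^2\ell/8}$, we get
$$
|K_if(x)\,K_i1(x')-K_i1(x)\,K_if(x')|\le2\eta^2.
$$
If $K_i1(x')>\eta$ for some $x'$, take $\nu_i=K_i(x',\cdot)/K_i1(x')$ and divide by $K_i1(x')$. Otherwise every row of $K_i$ has mass at most $\eta$, and any $\nu_i$ works.

*Part 3.* Take a maximal set of states whose transition laws have pairwise overlap less than $\gamma$. It has at most $k$ elements. Let $\nu$ be the sum of these laws. Put $F(x,\cdot)=P(x,\cdot)\wedge\nu$ and $G=P-F$. Maximality gives $G1\le1-\gamma$. From
$$
P^t=G^t+\sum_{s<t}P^{t-1-s}FG^s
$$
we obtain $P^t(x,E)\le(1-\gamma)^t+\Lambda(E)$, where $\Lambda=\sum_{s\ge0}\nu G^s$ has mass at most $k/\gamma$. Now $K_{(a,j)}1(x)\le P^{qt_j}(x,\{\kappa=a\})/(k+1)$. Taking suprema and summing over labels gives at most $k/\gamma+M(1-\gamma)^L\le k/\gamma+1$. ∎

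### A.4 Proofs of Theorems 2 and 5

Put $W=(H/T)^{k-1}$, $p_0=1/(2k+2)$ and $\epsilon=2e^{-\gamma^2\ell/8}$. Note that $M\ell\le B\le T$ and $Bm\ge T/16$.

*Step 1: the cost of a seam.* Starting from $x$, let $g_i(x)$ be the probability that the first nonblank label among $\ell$ blocks is $i$. Let $s_i$ be the probability that a new record shows label $i$ among its first $2B$ blocks. Define
$$
\bar g_i=\frac1B\sum_{b<B}\mu P^{bm}g_i.
$$
Number the blocks of a new record from zero. Then $B\bar g_i$ is the expected number of indices $b<B$ for which the first nonblank label in blocks $b,\dots,b+\ell-1$ is $i$.

Let $\sigma$ be the first block with label $i$. No index is counted unless $\sigma<2B$. At most $\ell$ counted indices satisfy $b\le\sigma$. On $\{\sigma<b\}$, the conditional probability that $b$ is counted is $g_i(X_{bm})$. Therefore
$$
\bar g_i\le s_i\big(\ell/B+\sup_xg_i(x)\big).
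$$
Part 1 of Theorem 1 gives $\sup_xg_i(x)\le p_0^{-1}\sup_xK_i1(x)$. With Part 3, this yields
$$
\sum_{i:s_i>0}\bar g_i/s_i\le C. \tag{9}
$$
Apply Proposition 1 to $P^m$. Since $Bm\le\bar v_j\le2H$,
$$
\mu P^{\bar v_j}g_i\le CW(\bar g_i+e^{-cB}).
$$
Call $i$ *common* if $\bar g_i\ge e^{-cB}$, and *rare* otherwise. Common labels have $s_i>0$. Using (9),
$$
\sum_{i\text{ common}}\frac{\mu P^{\bar v_j}g_i}{s_i}\le CW,\qquad
\sum_{i\text{ rare}}\mu P^{\bar v_j}g_i\le CMWe^{-cB}. \tag{10}
$$

*Step 2: the law of one trajectory.* We compare two processes. The first is the spliced generator with an unlimited supply of records. The second is one real trajectory, labeled at the times $\bar v_j$ by the same rule but never cut.

In both processes, retain the times $\tau_j$, their labels, and the states outside the open intervals $(\bar v_j,\tau_j)$. Kill the process if a seam produces $\ell$ blanks or a rare label. For the first process, also retain the number of records used at each seam. Given a common label $i$, this number is geometric with mean $1/s_i$ and is independent of the accepted record. Attach independent geometric variables with these means to the second process. Call the resulting laws $\mathbb S$ and $\mathbb T$.

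Let $\nu_i'$ be the law of the state at which an accepted record is joined. Then $s_i\nu_i'=\sum_{b<2B}\alpha_bK_i$, where $\alpha_b$ is the law of $X_{bm}$ restricted to the event that $i$ has not yet appeared. By Part 2 of Theorem 1,
$$
\|\nu_i'-\nu_i\|\le2B\epsilon/s_i.
$$
By the strong Markov property, both processes evolve according to $P$ between seams. Let $K_\varnothing$ be the kernel of a blank block. Starting from $x$ at a seam, consider the outcome of $b$ blanks followed by a common label $i$. On this outcome the state at $\tau_j$ has the sub-probability law
$$
K_\varnothing^bK_i(x,\cdot)\ \text{ under }\mathbb T,\qquad
\big(K_\varnothing^bK_i1(x)\big)\nu_i'\ \text{ under }\mathbb S.
$$
The killing probabilities agree. Summing over $b$ and $i$, the two seam kernels differ at $x$ by at most
$$
\ell|\mathcal I|\epsilon+2B\epsilon\sum_{i\text{ common}}g_i(x)/s_i.
$$
Replace these kernels one at a time, keeping the real process before the seam being replaced. On survival, the law of the state at that seam is at most $\mu P^{\bar v_j}$. By (10),
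$$
\|\mathbb S-\mathbb T\|\le CJWT\epsilon,\qquad
\mathbb T(\text{killed})\le J\big((1-p_0)^\ell+CMWe^{-cB}\big).
$$
Both bounds are at most $CJWTe^{-c\ell}$, where $c$ does not depend on $A$. For large $A$ they are at most $C(H/T)^k/n$.

*Step 3: the supply of records.* By (10), the expected number of records charged under $\mathbb T$ is at most $1+CJW\le C(H/T)^k$. With an unlimited supply, successive synthetic trajectories are independent, and
$$
\|\mathbb S^{\otimes N}-\mathbb T^{\otimes N}\|\le CN(H/T)^k/n.
$$
Let $E$ be the event that some trajectory is killed or that more than $n$ records are charged in total. Markov's inequality gives $\mathbb T^{\otimes N}(E)\le CN(H/T)^k/n$, so the same order of bound holds under $\mathbb S^{\otimes N}$. Outside $E$, the actual generator agrees with the unlimited one. The retained times include $V$, so (3) follows.

For Theorem 5, apply Theorem 1 to the $d$-step kernel and label blocks using the sampled chain $(Z_{dt})$. The argument above uses the assumptions only through Theorem 1 and through Proposition 1 for the kernel of one block. It therefore applies to $Z$ with block length $dm$. All decisions depend only on stages, so applying $\varphi$ to the output gives exactly the generator run on $O$. ∎

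### A.5 Proof of Theorem 3

Start a chain on $\{1,\dots,k\}$ at $1$. From $j<k$, it moves to $j+1$ with probability $r$. From $k$, it moves to $1$ with probability $\theta$. Otherwise it stays in place. We compare $\theta=0$ with the value $\theta_1$ defined by $(1-\theta_1)^{H/8}=1/4$. For $u\in(0,1]$ to be chosen, define $r$ by
$$
N(rH)^{k-1}=u\Delta/(8e).
$$
Let $t'$ be the first time in $V\cap[H/2,H]$, and let $\rho$ be the probability of reaching $k$ by time $t'$. Since $rH\le1$, we have $c(rH)^{k-1}\le\rho\le(rH)^{k-1}$. Hence $c_1u\Delta\le N\rho\le1$ for some $c_1\in(0,1]$.

Let $E$ be the event that at least one of the $N$ trajectories is in state $k$ throughout $V\cap[t',H]$. This set of times contains at least $H/4$ pairs of consecutive integers. Thus the true probability of $E$ is at least $N\rho/2$ when $\theta=0$, and at most $N\rho/16$ when $\theta=\theta_1$.

The number of records that reach $k$ is binomial with mean at most $n(rT)^{k-1}\le uH/(8eT)$. It exceeds $H/(8T)$ with probability at most $u^{H/(8T)}$. Outside this event, the records contain at most $H/8$ transitions from state $k$. Each such data set is at least one quarter as likely under $\theta_1$ as under $0$.

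A procedure with error at most $\delta$ under both chains must therefore satisfy
$$
\frac{N\rho}{16}+\delta\ge\frac14\Big(\frac{N\rho}2-\delta-u^{H/(8T)}\Big),
$$
so $20\delta\ge c_1u\Delta-4u^{H/(8T)}$. Take $u=(c_1\Delta/8)^{16T/H}$. Since $H\ge16T$, we have $u^{H/(8T)}\le uc_1\Delta/8$. Hence $\delta\ge cu\Delta\ge c\Delta^{1+16T/H}$. ∎

### A.6 Proof of Proposition 3

Let $\mu$ be uniform on $\{1,\dots,2b\}$, and let $b\to\infty$ with $n,T,H$ fixed. In both constructions all observed states are distinct with probability tending to one. The same is true of the states of a real path of length $H$.

For Part 1, choose independently for each $x$ a uniform set of $b$ states, and let $P(x,\cdot)$ be uniform on it. With probability tending to one, all overlaps exceed $1/3$. Any output of $H+1$ distinct states contains a transition that was not observed. Given the records, this transition is allowed by $P$ with probability at most $1/2$. The event that the path has distinct states and only allowed transitions thus has average probability at most $1/2+o(1)$ under any procedure. Its true probability is $1-o(1)$.

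For Part 2, split the states uniformly into two halves, and let the chain resample uniformly within its current half. Any output of more than $T+1$ distinct states contains two that do not belong to one record. Given the records, they lie in the same half with probability $1/2+o(1)$. A real path stays in one half.

In each case the average error in $\|\cdot\|$ is at least $1-o(1)$. So is the error for some kernel satisfying the stated assumptions. ∎

### A.7 Proof of Proposition 4

*Step 1: error within the window.* Fix $x$ and $j$. Write $a=\sqrt{\pi_*}$, $b=\sqrt{\pi_j}$, $s=\sqrt\pi$, $h=\|a-b\|_2$ and $\psi=(a-b)/(a+b)$. Since $\int\psi(a+b)^2=0$,
$$
\int\psi a^2=\frac14\int(a-b)^2\,\frac{3a+b}{a+b}\ge\frac{h^2}4.
$$
Also $\|\psi a\|_2\le h$. Hence $|\int\psi(s^2-a^2)|\le2\varepsilon h+\varepsilon^2$ and $\|\psi s\|_2\le h+\varepsilon$.

Put $e_j(x)=h_{*j}^2(x)\mathbf 1\{h_{*j}(x)>20\varepsilon\}$. Given $x$, the variable $\psi_{*j}$ has mean at least $e_j/7$ and second moment at most $2e_j$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$,
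$$
\mathbb E[e^{-\psi_{*j}/28}\mid x]\le e^{-e_j(x)/392}.
$$
Let $\Psi_{ij}$ and $E_j$ be the sums of $\psi_{ij}$ and $e_j$ over the observed transitions. By successive conditioning, $U=\max_j(E_j/392-\Psi_{*j}/28)$ satisfies $\mathbb Ee^U\le|\mathcal G|$, so $\mathbb EU\le\log|\mathcal G|$. Antisymmetry and (5) give $\Psi_{*\hat\imath}\le\max_j\Psi_{j*}\le28U$. Thus $E_{\hat\imath}\le784U$.

For one record let $Z_j=\min\{1,\sum_{t<T}e_j(X_t)\}$ and $z_j=\mathbb EZ_j$. Since $\mathbb Ee^{-Z_j}\le e^{-z_j/2}$, independence of the records gives $\mathbb E\max_j(nz_j/2-E_j)\le\log|\mathcal G|$. Therefore
$$
\mathbb Ez_{\hat\imath}\le Cn^{-1}\log|\mathcal G|. \tag{11}
$$

*Step 2: error beyond the window.* Condition on the records. Let $B'=\lfloor T/2\rfloor$ and $f(x)=\mathbb E_x\min\{1,\sum_{t<B'}e_{\hat\imath}(X_t)\}$. Then $\mu P^uf\le z_{\hat\imath}$ for $u<B'$.

Along a new real trajectory, let $h_t=\|\sqrt{\pi(\cdot|X_t)}-\sqrt{\pi_{\hat\imath}(\cdot|X_t)}\|_2$, so that $h_t^2\le802\varepsilon^2+2e_{\hat\imath}(X_t)$. Cover $[T,T+S)$ by blocks of length $B'$, and apply Proposition 1 at the start of each. This gives
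$$
\zeta:=\mathbb E\min\Big\{1,\sum_{t=T}^{T+S-1}h_t^2\Big\}\le CS\varepsilon^2+C(S/T)^k(z_{\hat\imath}+e^{-cT}). \tag{12}
$$

*Step 3: the path law.* We prove a bound of the type in Kabanov, Liptser and Shiryaev (1986). Let $\xi_t=\sqrt{\pi_{\hat\imath}/\pi}\,(X_{t+1}|X_t)-1$ and $Z=\prod_{t=T}^{T+S-1}(1+\xi_t)$. The distance between the path laws is $2\mathbb E(1-Z^2)_+\le4\mathbb E(1-Z)_+$. Given the past, $\xi_t$ has mean $-h_t^2/2$ and second moment at most $h_t^2$.

Let $\tau$ be the first $t<T+S$ with $\sum_{s=T}^th_s^2>1$, or $T+S$ if there is none. Then
$$
(1-Z)_+\le\mathbf 1\{\tau<T+S\}+\Big|\sum_{T\le t<\tau}\xi_t\Big|+4\sum_{T\le t<\tau}\xi_t^2.
$$
Indeed, the right side is at least one if $\tau<T+S$ or some $\xi_t<-1/2$. Otherwise use $1-Z\le-\log Z\le\sum(\xi_t^2-\xi_t)$. By orthogonality of martingale increments, the right side has mean at most $\zeta+(\sqrt\zeta+\zeta/2)+4\zeta\le7\sqrt\zeta$. The squared distance is thus at most $C\zeta$, and (11) and (12) finish the proof. ∎

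### A.8 Proof of Theorem 4

Put $W=(S/T)^{k-1}$. By the classical entropy bound for Hölder balls, the root densities in $\mathcal F$ have an $\varepsilon$-net in supremum norm with log-cardinality at most $C\varepsilon^{-2p/\beta}$. Proposition 4 with $\varepsilon^2=(W/(nT))^{\beta/(\beta+p)}$ gives the upper bound. If $\varepsilon>1$, the bound is trivial.

For the lower bound we smooth the chain of Section A.5. Fix cubes $I_1,\dots,I_k$ in $(0,1)^p$, separated along the first coordinate. Choose smooth $\phi_j\ge0$ supported in $I_j$ with $\int\phi_j^2=1$. Let $\phi_k$ be a positive constant on two disjoint cubes $I',I''\subset I_k$. Define
$$
\sqrt{\pi(y|x)}=\sum_jw_j(x)\phi_j(y), \tag{13}
$$
where $w(x)$ is a nonnegative unit vector. With $\mathbf e_j$ the coordinate vectors, set $w=\sqrt{1-r}\,\mathbf e_j+\sqrt r\,\mathbf e_{j+1}$ on $I_j$ for $j<k$, and $w=\sqrt{1-\theta}\,\mathbf e_k+\sqrt\theta\,\mathbf e_1$ on $I_k$.

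Between cubes, move $w$ smoothly along the quarter circles joining successive coordinate vectors, pausing at each corner. Its derivatives are bounded uniformly in $r$ and $\theta$, and at most two coordinates are nonzero. Every row of $\pi$ therefore dominates $\phi_j^2/2$ for some $j$. Take $\mu$ with density $\phi_1^2$. The index of the occupied cube then follows the chain of Section A.5.

Set $r=1/S$ and $\theta=0$. Divide each of $I'$ and $I''$ into $b^p$ equal cubes. Place on them rescaled copies $\chi_u'$ and $\chi_v''$ of a fixed nonzero smooth bump with integral zero. For a sign array $\sigma$, let
$$
\pi_\sigma=\pi(1+\Delta_\sigma),\qquad\Delta_\sigma(x,y)=a\sum_{u,v}\sigma_{uv}\chi_u'(x)\chi_v''(y),\qquad a=cb^{-\beta}.
$$
For small $c$, we have $|\Delta_\sigma|\le1/2$, and the root densities lie in a fixed Hölder ball. Each row dominates some $\phi_j^2/4$, so these kernels belong to $\mathcal F$.

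By the Varshamov–Gilbert bound, there are $\exp(cb^{2p})$ arrays that pairwise differ in a fixed fraction of their entries. A record reaches $I_k$ with probability at most $1/W$. The Kullback–Leibler divergence between any two laws of the data is therefore at most $Ca^2nT/W$.

Let $\mathbb Q_\sigma$ be the law of the next $S$ states from a point of $I_1$. It does not depend on the point. We claim that distinct arrays in our family satisfy
$$
\|\mathbb Q_\sigma-\mathbb Q_{\sigma'}\|\ge c\min\{1,a\sqrt S\}. \tag{14}
$$
The chain reaches $I_k$ within $S/2$ steps with probability at least $c$, and this probability is the same for all arrays. On that event, divide the later states into at least $S/5$ disjoint consecutive pairs. Record whether each pair lies in $\{\Delta_\sigma>\Delta_{\sigma'}\}\subset I'\times I''$.

From every point of $I_k$, the transition density on $I'$ equals $\phi_k^2$. These indicators are therefore independent and identically distributed under either kernel. Their success probabilities lie in $[c,1-c]$ and differ by at least $ca$. The distance between the two binomial laws gives (14).

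Under every array, $\mu P^T\ge(1-1/S)^T\mu\ge\mu/4$. Average any generator's output law over an input drawn from $\mu$. By convexity, this estimates $\mathbb Q_\sigma$ with error at most four times the distance in (4). Take
$$
b=\big\lceil C\max\{1,(nT/W)^{1/(2\beta+2p)}\}\big\rceil.
$$
The divergences are then a small fraction of the log-cardinality of the family. Fano's inequality (Tsybakov, 2009, Chapter 2) and (14) give $\mathcal R_{\rm joint}\ge c\min\{1,Sa^2\}$, which is the stated rate. ∎

### A.9 Proof of Corollary 1

The statement for $\mathcal R_{\rm joint}$ is a rearrangement of Theorem 4.

Suppose $G=n(T/S)^k\to\infty$. Apply Theorem 2 with $H=T+S$, $\{T,H\}\subset V$ and $N=\lfloor\sqrt G\rfloor$. We obtain $N$ pairs whose joint law is within $o(1)$ of that of independent copies of $(X_T,X_{T+S})$.

The densities of $P^S$ have a common modulus of continuity, uniformly in $S$ and $P\in\mathcal F$. In $y$, this follows by conditioning on the last step. In $x$, it follows by conditioning on the first step and using the uniform bound on the densities.

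Fit a conditional histogram with $b$ bins per coordinate, using the uniform law for empty input bins. For independent pairs, its expected $L_1$ error is at most $Cb^{-\min(\beta,1)}+2\sqrt{b^{2p}/N}$, whatever the law of $X_T$. Let $b\to\infty$ slowly. The loss is bounded, so replacing independent pairs by the spliced pairs changes the risk by $o(1)$. Hence $\mathcal R_{\rm pair}\to0$.

Conversely, suppose $G$ is bounded along a subsequence. Use (13) with $r=\min\{1/S,1/(2Tn^{1/k})\}$ and $\theta\in\{0,r\}$. The two panels can be coupled to agree unless some subject makes $k$ moves between cubes. This has probability at most $n(rT)^k\le1/4$.

Starting in $I_1$, the probabilities of being in $I_k$ after $S$ steps differ by at least $\mathbb P(\mathrm{Bin}(S,r)=k)\ge c(rS)^k$. This is bounded away from zero along the subsequence. Since $\mu P^T\ge\mu/4$ for both kernels, the two-point argument bounds $\mathcal R_{\rm pair}$ away from zero. ∎

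### A.10 Additional lemmas

A function is *alternating* if exchanging two arguments changes its sign. Applying the same sub-Markov kernel to every argument preserves this property and does not increase the supremum norm. The cancellation below is in the spirit of Karlin and McGregor (1959).

**Lemma 1.** *(a) If two of the probability measures $\alpha_0,\dots,\alpha_j$ have overlap at least $\eta$, then every bounded alternating $F$ satisfies*
$$
\Big|\int F\,d(\alpha_0\otimes\dots\otimes\alpha_j)\Big|\le(1-\eta^2)\|F\|_\infty.
$$
*(b) Under Assumption 1, for signed measures $\alpha_0,\dots,\alpha_k$ and functions with $|f_j|\le1$,*
$$
\big|\det(\alpha_iP^tf_j)_{i,j=0}^k\big|\le(k+1)!\,e^{-\gamma^2t}\prod_i\|\alpha_i\|.
$$

*Proof.* For (a), suppose that $\xi=\alpha_0\wedge\alpha_1$ has mass at least $\eta$. The product measure dominates $\xi\otimes\xi\otimes\alpha_2\otimes\cdots\otimes\alpha_j$, against which $F$ integrates to zero. The remaining mass is at most $1-\eta^2$.

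For (b), take $F(y_0,\dots,y_k)=\det(f_j(y_i))$. By (a), each application of $P^{\otimes(k+1)}$ contracts its norm by the factor $1-\gamma^2$. After $t$ applications, integrate against $\bigotimes_i\alpha_i$. ∎

**Lemma 2.** *Under Assumption 1 there is a projection $\Pi$ on the bounded measurable complex functions, of rank at most $k$ and commuting with $P$, such that $\|P^t(I-\Pi)\|\le Ce^{-ct}$ for all $t\ge0$.*

*Proof.* We first approximate a power of $P$ by the maximal-volume method (Goreinov and Tyrtyshnikov, 2001). Fix $\eta\in(0,1)$ and let $Q=P^s$. Let $d_j$ be the supremum of $|\det(Qf_b(x_a))_{a,b\le j}|$ over states and functions with $|f_b|\le1$, and put $d_0=1$.

By Lemma 1(b), we can choose $s=s(k,\gamma,\eta)$ so that $d_{k+1}\le(\eta/2)^{k+1}$. There is then a least $r\le k$ with $d_{r+1}\le\eta d_r/2$, and $d_r>0$. Choose a matrix $\Gamma=(Qf_b(x_a))_{a,b\le r}$ with $|\det\Gamma|\ge d_r/2$, and set
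$$
Ff(x)=\sum_{a,b\le r}Qf_b(x)\,(\Gamma^{-1})_{ba}\,Qf(x_a).
$$
The Schur complement formula gives $\|Q-F\|\le d_{r+1}/|\det\Gamma|\le\eta$. Thus $F$ has rank at most $k$ and norm at most $2$.

Some monic polynomial $\chi$ of degree $k+1$, with roots in $|z|\le2$, annihilates $F$. Choose $\rho\in[1/4,1/2]$ at distance at least $1/(8k+8)$ from the moduli of these roots. On $|z|=\rho$,
$$
(z-F)^{-1}=\frac{\chi_z(F)}{\chi(z)},\qquad\chi_z(w)=\frac{\chi(z)-\chi(w)}{z-w}.
$$
This resolvent has norm at most a constant $K\ge1$ depending only on $k$.

Take $\eta=1/(4K^2)$. On the same circle, $\|(z-Q)^{-1}\|\le2K$, and the two resolvents differ by at most $1/2$. Define
$$
\Pi=I-\frac1{2\pi\mathrm i}\oint_{|z|=\rho}(z-Q)^{-1}dz.
$$
This Riesz projection is within $1/4$ of the corresponding projection for $F$, whose range lies in the range of $F$. Projections at distance less than one have equal rank, so $\Pi$ has rank at most $k$. It commutes with $P$, and the contour integral gives $\|Q^j(I-\Pi)\|\le K2^{-j}$. Since $\|P\|=1$, the lemma follows. ∎

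Say that a complex sequence $g(0),g(1),\dots$ has *order $k$* if it is annihilated by $\prod_{i=1}^k(\mathsf S-z_i)$, where $\mathsf S$ is the forward shift and $|z_i|\le1$. The last lemma gives discrete inequalities of Turán and Bernstein type; see Borwein and Erdélyi (1995) for the classical theory.

**Lemma 3.** *Let $g$ have order $k$.*

*(a) For integers $b\ge1$ and $t\ge kb$,*
$$
|g(t)|\le C_k(t/b)^{k-1}\,\frac1b\sum_{u<kb}|g(u)|.
$$
*(b) If $g$ is bounded and $|1-z_i|\le K(1-|z_i|)$ for every $i$, then*
$$
|g(t+1)-g(t)|\le C_{k,K}\|g\|_\infty/(t+1).
$$

*Proof.* We use induction on $k$, a sequence of order zero being zero. Write $z=z_k$. For each $h$, the sequence $g_h(u)=g(u+h)-z^hg(u)$ has order $k-1$, with roots $z_1,\dots,z_{k-1}$.

For (a), put $a=b^{-1}\sum_{u<kb}|g(u)|$. If $h\le b$, then $b^{-1}\sum_{u<(k-1)b}|g_h(u)|\le2a$. By induction, $|g_h(v)|\le2C_{k-1}(t/b)^{k-2}a$ for $(k-1)b\le v\le t$, where $C_0=0$.

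Start at any $u\in[(k-1)b,kb)$ and move to $t$ in at most $2t/b$ steps of length at most $b$. At each step, $|g(v+h)|\le|g(v)|+|g_h(v)|$. Hence
$$
|g(t)|\le|g(u)|+4C_{k-1}(t/b)^{k-1}a.
$$
Averaging over $u$ proves (a).

For (b), assume $\|g\|_\infty=1$ and write $\nabla g(t)=g(t+1)-g(t)$. For $0\le h\le t/2$,
$$
\nabla g(t)=z^h\nabla g(t-h)+\nabla g_h(t-h).
$$
Since $\|g_h\|_\infty\le2$, the last term is $O(1/(t+1))$ by induction. Summation by parts gives
$$
\Big|\sum_{0\le h\le t/2}z^h\nabla g(t-h)\Big|\le2+\sum_{h\ge0}|z|^h|1-z|\le2+K.
$$
Summing the identity over these $h$ therefore gives $(t+1)|\nabla g(t)|\le C_{k,K}$. ∎
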